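\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\g}{\mathfrak g}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\FF}{{}_1F_1}

\title{The holonomic system for the largest root of a $\beta$-Wishart matrix:
connection formula at infinity, Galois group and minimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The holonomic gradient method evaluates the hypergeometric function
$\FF(a;c;xY)$ of an $m\times m$ matrix argument, and with it the distribution
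of the largest root of a Wishart matrix, by integrating $2^m$ differential
equations from the origin. We solve the connection problem for this function
at infinity, for every Dyson index $\beta>0$ and every $Y$ with distinct
non-zero real eigenvalues: it is a sum of $2^m$ Borel sums with explicit gamma
factors. For non-degenerate $a,c$ and positive eigenvalues outside finitely
many explicit hyperplanes, we then find the Stokes matrices in closed form and
the least order of an algebraic differential equation satisfied by the
function. For $a\notin\Z$ this order is $m+1$ if $\beta$ is even,
$m(m+1)/2+1$ if $\beta$ is odd, and $2^m$ for every other $\beta$. In the last
case not one of the $2^m$ equations can be saved, even by a nonlinear system.
We also determine the differential Galois group for $m\ge3$ and non-resonant
parameters, and the transcendence degree of the values at algebraic points for
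rational parameters.
\end{abstract}

\section{Introduction}

Many non-null distributions of multivariate analysis are expressed by
hypergeometric functions of a matrix argument. The basic example is the
distribution of the largest root of an $m\times m$ Wishart matrix, which is
given by $\FF$. Hashiguchi, Numata, Takayama and Takemura \cite{HNTT} turned
the partial differential equations of Muirhead \cite{Muirhead} for $\FF$ into a
numerical method. Along a ray $xY$ the $2^m$ square-free derivatives of $\FF$
satisfy a linear system in $x$, which they integrate from a point near the
origin. They found the $2^m$ exponential rates of this system at $x=\infty$.
Among their closing questions are whether initial values can be given at
infinity, where small tail probabilities are determined, and whether the
exponential size of the system can be avoided.

The same equations make sense for every Dyson index $\beta>0$ (Kaneko
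\cite{Kaneko}), and they govern the $\beta$-Wishart matrices of Dubbs, Edelman,
Koev and Venkataramana \cite{DEKV}. The real case is $\beta=1$. For this case
Noro \cite{Noro} studied the diagonal regions, and G\"orlach, Lehn and
Sattelberger \cite{GLS} determined the singular locus. Small formulas are known
in special situations: a determinant for $\beta=2$ (Gross and Richards
\cite{GR}), and a Pfaffian for $\beta=1$ with doubly degenerate covariance
(Wirtz, Kieburg and Guhr \cite{WKG}). At infinity, classical expansions such as
those of Constantine and Muirhead \cite{CM} describe the dominant exponential.

The purpose of this paper is to treat both questions for all $\beta>0$. The
answer to the first one decides the second. For $Y$ with distinct non-zero real
eigenvalues we prove an exact formula with all $2^m$ exponentials (Theorem
\ref{thm:connection}), which is Kummer's connection formula when $m=1$. Suppose
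next that the parameters are non-degenerate, as they always are for a Wishart
matrix, and that the eigenvalues are positive and satisfy no linear relation
with coefficients $0,\pm1,\pm2$. We compute the Stokes matrices (Theorem
\ref{thm:stokes}) and deduce that, for $a\notin\Z$, the least order of an
algebraic differential equation for $\FF(a;c;xY)$ is
\[
m+1\quad(\beta\text{ even}),\qquad
\frac{m(m+1)}2+1\quad(\beta\text{ odd}),\qquad
2^m\quad(\beta\notin\Z).
\]
Theorem \ref{thm:order} also covers integer $a$. Thus an equation of polynomial
order exists for every integer $\beta$, and not only for $\beta=1,2,4$. For
non-integer $\beta$ and $a$, the system of the holonomic gradient method has the
smallest possible size among all algebraic systems, linear or not. This lower
bound is unconditional. It concerns differential equations and closed formulas,
not arbitrary algorithms.

Several ideas in the proofs come from earlier work. Our first order system is a
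confluent form of the correspondence of Matsuo \cite{Matsuo} between
hypergeometric and Knizhnik--Zamolodchikov equations. R\"osler and de Jeu
\cite{RdJ} used such a system for the leading asymptotics of the Dunkl kernel,
and the recent preprint \cite{IZ} uses Dunkl kernels to study Stokes constants
of Itzykson--Zuber integrals. The reduction to two-level problems is the
principle behind the integrable Landau--Zener models of Sinitsyn et al.\
\cite{Sinitsyn}, and Xu \cite{Xu} related Stokes matrices to the Yang--Baxter
equation. For hypergeometric equations of a scalar argument, Galois groups and
their arithmetic consequences are due to Beukers, Brownawell and Heckman
\cite{BBH}, Katz \cite{Katz} and Mitschi \cite{Mitschi}. That even $\beta$
behaves like $\beta=2$ is to be expected from the shift operators of Opdam
\cite{Opdam}. Lemma \ref{lem:lower} is an instance of the fact that free
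fermions and one interaction typically generate everything; see Oszmaniec and
Zimbor\'as \cite{OZ}.

Section \ref{sec:prelim} collects known facts. Section \ref{sec:one} recalls the
case of dimension one, from which the general case is built. In Section
\ref{sec:general} we solve the connection problem for a general dimension. The
minimal order and the Galois group are found in Section \ref{sec:galois}, and
applications are given in Section \ref{sec:appl}. Section \ref{sec:open} lists
some open problems.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\theta=\beta/2>0$, $b=c-a$, $[m]=\{1,\dots,m\}$ and
$\ii=\sqrt{-1}$. Put
\[
(a)_\kappa=\prod_i\bigl(a-(i-1)\theta\bigr)_{\kappa_i},\qquad
\Gamma_k(a)=\prod_{l=0}^{k-1}\Gamma(a-l\theta),
\]
without the customary power of $\pi$. Let $C_\kappa$ be the Jack polynomial with
parameter $1/\theta$, normalized by $\sum_{\kappa\vdash k}C_\kappa(Y)=(\tr Y)^k$.
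For $Y=\diag(y_1,\dots,y_m)$ we write
\[
F(y)=\FF(a;c;Y)=\sum_{k\ge0}\sum_{\kappa\vdash k}
\frac{(a)_\kappa}{(c)_\kappa}\frac{C_\kappa(Y)}{k!},
\]
where $\kappa$ has at most $m$ parts. We always assume that none of $c-k\theta$,
$0\le k<m$, is a non-positive integer. Since $C_\kappa$ has non-negative
coefficients, the series converges locally uniformly in $(y,a,c,\theta)$, and
$F$ is entire of exponential type.

\begin{theorem}[Muirhead \cite{Muirhead} for $\beta=1$; Kaneko \cite{Kaneko}]
\label{thm:pde}
The function $F$ is annihilated by
\[
g_i=y_i\partial_i^2+(c-y_i)\partial_i
+\theta\sum_{j\ne i}\frac{y_j}{y_i-y_j}(\partial_i-\partial_j)-a,
\qquad i=1,\dots,m.
\]
\end{theorem}

Let $\cX\subset\C^m$ be the set where the $y_i$ are distinct and non-zero. On
$\cX$ these equations reduce every derivative to the square-free ones
$\partial_J=\prod_{j\in J}\partial_j$. So their local solution space has
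dimension at most $2^m$.

We need two integrals (see \cite{BF}, \cite[Chapter 13]{Forrester}). Put
$b_0=1+(m-1)\theta$ and
\[
d\mu_a(t)=\prod_{j=1}^m\frac{\Gamma(1+\theta)}{\Gamma(1+j\theta)}\,t_j^{a-b_0}
\prod_{i<j}|t_i-t_j|^\beta\,dt .
\]
The kernel ${}_0F_0(t,y)$ of two matrix arguments is positive for real
arguments. For $a,b>(m-1)\theta$,
\begin{gather*}
F(y)=\frac{\Gamma_m(c)}{\Gamma_m(a)\Gamma_m(b)}
\int_{[0,1]^m}{}_0F_0(t,y)\prod_j(1-t_j)^{b-b_0}\,d\mu_a(t),\\
\int_{[0,\infty)^m}{}_0F_0(t,-y)\,d\mu_a(t)=\Gamma_m(a)\prod_jy_j^{-a}
\qquad(y_j>0).
\end{gather*}
For $a,b\ge b_0$ and $y_j>0$, rescaling and dominated convergence give
\begin{equation}\label{eq:limit}
\lim_{x\to+\infty}F(-xy)\prod_j(xy_j)^a=\Gamma_m(c)/\Gamma_m(b).
\end{equation}
With $a=n\theta$ and $Y=\Sigma^{-1}/2$, the second integrand is proportional to
the joint density of the roots of the $\beta$-Wishart matrix with $n>m-1$
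degrees of freedom and covariance $\Sigma$ \cite[Theorem 3]{DEKV}. Hence its
largest root $\ell_1$ satisfies
\begin{equation}\label{eq:cdf}
\Pr[\ell_1<x]=\frac{\Gamma_m(b)}{\Gamma_m(c)}\,F(-xy)\prod_j(xy_j)^a,
\qquad a=n\theta,\quad b=b_0 .
\end{equation}

Some results need the following conditions.
\begin{itemize}
\item[(A)] None of $a-k\theta$, $b-k\theta$, $0\le k<m$, is a non-positive
integer.
\item[(B)] $0<y_1<\dots<y_m$, and $\sum_in_iy_i\ne0$ for every non-zero
$(n_i)\in\{0,\pm1,\pm2\}^m$.
\end{itemize}
Condition (A) holds in \eqref{eq:cdf}. Condition (B) holds, for example, for
$y_i=3^i$.

\section{Connection problem for dimension one}\label{sec:one}

Consider the system
\begin{equation}\label{eq:one}
u_0'=\frac{ru_1-pu_0}{z},\qquad u_1'=u_1+\frac{pu_0-ru_1}{z}.
\end{equation}
Its solutions are $(f-f',f')$, where $f$ solves Kummer's equation
$zf''+(p+r-z)f'-pf=0$. On the half planes $\pm\Im z>0$ put
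\[
f_0^\pm=e^{\pm\pi\ii p}U(p,p+r,z)\sim(-z)^{-p},\qquad
f_1^\pm=e^{\mp\pi\ii r}e^zU(r,p+r,-z)\sim e^zz^{-r},
\]
where $U$ is Tricomi's function and all branches are principal. Kummer's
connection formula \cite[\S13.2, \S13.7]{DLMF} reads, for either sign,
\begin{equation}\label{eq:kummer}
\frac{\FF(p;p+r;z)}{\Gamma(p+r)}=\frac{f_0^\pm}{\Gamma(r)}+\frac{f_1^\pm}{\Gamma(p)}.
\end{equation}
Across the positive axis $f_0^-=e^{-2\pi\ii p}f_0^+$, and across the negative
axis $f_1^-=e^{2\pi\ii r}f_1^+$. The left-hand side of \eqref{eq:kummer} is
entire. Therefore $(f_0^-,f_1^-)$ equals $(f_0^+,f_1^+)R$ across the positive
axis and $(f_0^+,f_1^+)R'$ across the negative axis, where
\begin{equation}\label{eq:R}
R=\begin{pmatrix}e^{-2\pi\ii p}&(1-e^{-2\pi\ii p})\dfrac{\Gamma(p)}{\Gamma(r)}\\[1.5ex]0&1\end{pmatrix},
\qquad
R'=\begin{pmatrix}1&0\\(1-e^{2\pi\ii r})\dfrac{\Gamma(r)}{\Gamma(p)}&e^{2\pi\ii r}\end{pmatrix}.
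\end{equation}
Both matrices are entire in $(p,r)$.

\section{Connection problem for a general dimension}\label{sec:general}

\subsection{A Pfaffian system indexed by subsets}

Put $y_0=0$ and $y_I=\sum_{i\in I}y_i$ for $I\subset[m]$. The linear forms
$\alpha_{ij}=y_j-y_i$, $0\le i<j\le m$, are called \emph{roots}. We call $(I,J)$
an \emph{$\alpha$-pair} if $y_J-y_I=\alpha$ identically, and then write $I\sim J$
and $J\sim I$. For a fixed root the pairs are disjoint. For an $\alpha_{ij}$-pair
define
\[
\begin{array}{lll}
w(I,J)=\theta,& w(J,I)=\theta,&\text{if } i\ge1,\\
w(I,J)=a-|I|\theta,\quad& w(J,I)=b-(m-|J|)\theta,\quad&\text{if } i=0.
\end{array}
\]
Let $V$ have the basis $e_I$, $I\subset[m]$. For $u=\sum u_Ie_I$ consider on
$\cX$ the system
\begin{equation}\label{eq:system}
du_I=u_I\,dy_I+\sum_{J\sim I}\bigl(w(J,I)u_J-w(I,J)u_I\bigr)\,d\log(y_I-y_J).
\end{equation}
We also write it as $\partial_iu=(\eta_i+A_i(y))u$, where $\eta_i$ is the
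diagonal matrix with entries $\eta_i(I)=1$ for $i\in I$ and $0$ otherwise.

\begin{lemma}\label{lem:system}
The system \eqref{eq:system} is integrable for all complex $a,b,\theta$. The map
$u\mapsto f=\sum_Iu_I$ is a bijection onto the local solutions of
$g_1f=\dots=g_mf=0$. The vectors $u$ and $(\partial_Jf)_J$ are linear
combinations of each other, with coefficients in $\Q[a,b,\theta,1/\alpha_{ij}]$.
\end{lemma}

\begin{proof}
Integrability is a polynomial condition on the parameters. So we may assume that
$\theta\ne0$ and that $a/\theta$ and $b/\theta$ are integers $\ge m$. Let
$N=c/\theta$, and let the transpositions $s_{ij}$ act on the span of the subsets
of $[N]$ of size $a/\theta$. The operators
\[
\partial_i-\eta_i-\theta\sum_{j\le N,\,j\ne i}\frac{s_{ij}-1}{y_i-y_j}
\]
commute, because $[s_{ij},s_{il}+s_{jl}]=[s_{ij},\eta_i+\eta_j]=0$. In the first
$m$ of them set $y_{m+1}=\dots=y_N=0$. The surjection which sends a subset to
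its intersection with $[m]$ intertwines them with $\partial_i-\eta_i-A_i$.

For a function $\varphi$ on subsets let
$\langle\varphi\rangle=\sum\varphi(I)u_I$. Then
\[
\partial_i\langle\varphi\rangle=\langle\eta_i\varphi\rangle
+\theta\sum_{j\ne i}\frac{\langle s_{ij}\varphi-\varphi\rangle}{y_i-y_j}
+\frac{\langle B_i\varphi\rangle}{y_i},
\]
where, for $\varphi$ not involving $\eta_i$, we have $B_i\varphi=0$ and
$B_i(\eta_i\varphi)=\bigl(a-c\eta_i+\theta\sum_{j}(\eta_i-\eta_j)\bigr)\varphi$.
Taking $\varphi=1$ gives $\partial_if=\langle\eta_i\rangle$, and then
$\varphi=\eta_i$ gives $g_if=0$. Put $\eta_J=\prod_{j\in J}\eta_j$. Neither
$s_{ij}$ nor $B_i$ raises the degree in the $\eta$'s. By induction,
$\partial_Jf$ equals $\langle\eta_J\rangle$ plus a combination of
$\langle\eta_K\rangle$ with $|K|<|J|$. Also
$\langle\eta_J\rangle=\sum_{I\supset J}u_I$. Both relations are unitriangular.
So the map is injective, and it is surjective by the dimension bound after
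Theorem \ref{thm:pde}.
\end{proof}

In particular $F$ corresponds to a solution $u^F$ which is single valued on
$\cX$. Along the ray $xy$ the system becomes
\begin{equation}\label{eq:ray}
x\frac{du}{dx}=(xD+L)u,\qquad D=\diag(y_I).
\end{equation}
The non-zero off-diagonal entries of $L$ are among $L_{IJ}=w(J,I)$, $I\sim J$,
and for $|I|=k$
\[
L_{II}=\lambda_I=\theta k(m-k)-a(m-k)-bk .
\]
By Lemma \ref{lem:system}, for $\beta=1$ this is the Pfaffian system of
\cite{HNTT} in another basis.

\subsection{Canonical solutions at infinity}

For $|I|=k$ put
\begin{equation}\label{eq:E}
E_I(y)=e^{y_I}\prod_{J\sim I}(y_I-y_J)^{-w(I,J)}
=e^{y_I}\,\frac{\prod_{i\in I}y_i^{(m-k)\theta-b}\prod_{j\notin I}(-y_j)^{k\theta-a}}
{\prod_{i\in I,\,j\notin I}(y_i-y_j)^{\theta}} .
\end{equation}
Fix $J$. The series $E_J(xy)\sum_{n\ge0}h_n(y)x^{-n}$ with $h_0=e_J$ solves
\eqref{eq:ray} if and only if
\begin{equation}\label{eq:rec}
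(D-y_J)h_{n+1}=-(L-\lambda_J+n)h_n\qquad(n\ge0).
\end{equation}
The components $I\ne J$ of \eqref{eq:rec} determine $(h_{n+1})_I$. The component
$J$ of the next equation gives
$(n+1)(h_{n+1})_J=-\sum_{I\ne J}L_{JI}(h_{n+1})_I$. Thus $h_n$ is a well defined
rational function of $y$, homogeneous of degree $-n$ and polynomial in
$(a,b,\theta)$. The next lemma shows that accidental coincidences $y_I=y_J$ are
harmless; compare \cite{CDG}.

\begin{lemma}\label{lem:formal}
The series also satisfies $\partial_iu=(x\eta_i+A_i(y))u$ for all $i$. The $h_n$
are holomorphic on $\cX$, and $\|h_n\|\le C^nn!$ locally uniformly in $y\in\cX$
and in complex $(a,b,\theta)$.
\end{lemma}

\begin{proof}
Applying $\partial_i-x\eta_i-A_i$ to the series gives
$E_J(xy)\sum_{n\ge0}\tilde h_nx^{-n}$, where
\[
\tilde h_n=(\eta_i(J)-\eta_i)h_{n+1}+\bigl(\partial_i+(A_i)_{JJ}-A_i\bigr)h_n .
\]
By integrability this is again a solution of \eqref{eq:ray}. So $\tilde h_0$ is a
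multiple of $e_J$, and it determines all $\tilde h_n$. The component $J$ of
$\tilde h_0$ is zero, hence all $\tilde h_n$ vanish. For $I\ne J$ choose $i$ with
$\eta_i(I)\ne\eta_i(J)$. Then $\tilde h_n=0$ expresses $(h_{n+1})_I$ through
$h_n$ with poles only on the roots. By induction $h_n$ is holomorphic on $\cX$.

Where the $y_I$ are distinct, the bound follows from \eqref{eq:rec}. Any point
of $\cX$ is the centre of a small complex disc in $\cX$ on whose boundary the
$y_I$ are distinct. The maximum principle on this disc and its small translates
gives the bound in general.
\end{proof}

By the lemma $\phi_J(\zeta,y)=\sum h_n(y)\zeta^n/n!$ converges near $\zeta=0$,
locally uniformly in $y$. By \eqref{eq:rec} it solves the Fuchsian system
$(\zeta+D-y_J)\partial_\zeta\phi_J=(\lambda_J-L)\phi_J$. For real $y\in\cX$ the
finite singular points are real. So $\phi_J$ continues along each non-real ray
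with polynomial growth, uniformly for $y$ in a complex neighbourhood. The
\emph{Borel sums}
\begin{equation}\label{eq:borel}
H_J(x,y)=x\int_0^{e^{-\ii\vartheta}\infty}e^{-x\zeta}\phi_J(\zeta,y)\,d\zeta,
\qquad 0<\vartheta<\pi,\quad|\arg x-\vartheta|<\frac\pi2,
\end{equation}
therefore define one function on $-\pi/2<\arg x<3\pi/2$. It is holomorphic in
$x$ and $y$ and entire in $(a,b,\theta)$. By Watson's lemma it has the asymptotic
expansion $\sum h_nx^{-n}$ on closed subsectors, and by Cauchy's formula this
expansion may be differentiated in $x$ and $y$. Borel summation commutes with
differentiation and with multiplication by $x$, so $E_J(xy)H_J(x,y)$ satisfies
the same equations as the series.

The connected components of $\cX\cap\R^m$ are called \emph{chambers}. For a
chamber $\cC$ let $\Psi_\cC$ be the fundamental solution of \eqref{eq:system}
whose columns at $xy$, $y\in\cC$, are $E_J(xy)H_J(x,y)$. Here and below the
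powers in $E_J(xy)$ are principal at $\arg x=\pi/2$ and are continued from there.

\subsection{Crossing a wall}

For a root $\alpha$ let $R_\alpha$ act on the span of $(e_I,e_J)$, for each
$\alpha$-pair $(I,J)$, by the matrix $R$ of \eqref{eq:R} with $p=w(I,J)$ and
$r=w(J,I)$. It fixes the other basis vectors. Define $R'_\alpha$ from $R'$ in
the same way.

\begin{lemma}\label{lem:wall}
Let $\cC_\pm$ be chambers which share a wall in $\alpha=0$, with $\pm\alpha>0$ on
$\cC_\pm$. Continue $\Psi_{\cC_-}$ from $\ii\cC_-$ to $\ii\cC_+$, passing the wall
on the side $\Re\alpha>0$. Then $\Psi_{\cC_-}=\Psi_{\cC_+}R_\alpha$. On the side
$\Re\alpha<0$ the same holds with $R'_\alpha$.
\end{lemma}

\begin{proof}
Both sides are entire in $(a,b,\theta)$, so we may take these three numbers
purely imaginary. Let $\xi$ be a point of the wall at which no other root
vanishes, and let $\xi'$ be real with $\alpha(\xi')=1$. Put $y=\ii T\xi+z\xi'$.
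For small $\epsilon$ and large $T$, let $z$ run from $-\ii\epsilon T$ to
$\ii\epsilon T$ along the imaginary axis, avoiding $0$ by a unit half circle on
the prescribed side. On this path
\begin{equation}\label{eq:model}
\frac{du}{dz}=\Bigl(\diag(\xi'_I)+\frac{M_\alpha}{z}+O(1/T)\Bigr)u,
\end{equation}
where $M_\alpha$ is the coefficient of $d\log\alpha$ in \eqref{eq:system}.

Without the error term, \eqref{eq:model} splits into scalar equations and one
copy of \eqref{eq:one} for each $\alpha$-pair, up to factors $e^{z\xi'_I}$. Let
$\Psi^\pm(z)$ be its fundamental matrices built from $f_0^\pm,f_1^\pm$. The
exponents are imaginary, so these matrices and their inverses are bounded on the
path, uniformly in $T$ and $\epsilon$. The path has length $O(\epsilon T)$. By
variation of constants and Gronwall's inequality, the error term changes the
transport along the path by $O(\epsilon)$.

The end points lie on the fixed rays through $\ii(\xi\pm\epsilon\xi')$. There, as
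$T\to\infty$,
\[
\Psi_{\cC_\pm}(y)=\bigl(1+o(1)+O(\epsilon)\bigr)\Psi^\pm(z)\,Z_T .
\]
Here $Z_T$ is diagonal, and its entries are the $E_I(\ii T\xi)$ with the power of
$\pm\alpha$ omitted. Their moduli do not depend on $T$. The two entries of $Z_T$
on an $\alpha$-pair are equal. For $\alpha=y_j-y_i$ with $i\ge1$ this follows
from the symmetry of \eqref{eq:E}. For $\alpha=y_j$ it follows on setting $y_j=0$
in \eqref{eq:E} for $I$ and for $I\cup\{j\}$. So $Z_T$ commutes with $R_\alpha$
and $R'_\alpha$. Hence the constant matrix $\Psi_{\cC_+}^{-1}\Psi_{\cC_-}$
differs from $R_\alpha$, respectively $R'_\alpha$, by $o(1)+O(\epsilon)$. Let
$T\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{The connection formula and the Stokes matrices}

Let $\Phi_I(x,y)$ be the sum of the components of $H_I(x,y)$. Its expansion is
computed from \eqref{eq:rec} and begins
\[
\Phi_I(x,y)\sim1+\frac1x\sum_{J\sim I}\frac{w(I,J)\,(1-w(J,I))}{y_I-y_J}+\cdots.
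\]

\begin{theorem}\label{thm:connection}
Let $\beta>0$ and let $y_1,\dots,y_m$ be real, distinct and non-zero. For
$-\pi/2<\arg x<3\pi/2$,
\begin{equation}\label{eq:connection}
\FF(a;c;xY)=\sum_{I\subset[m]}\gamma_I\,E_I(xy)\,\Phi_I(x,y),\qquad
\gamma_I=\frac{\Gamma_m(c)}{\Gamma_{|I|}(a)\,\Gamma_{m-|I|}(c-a)} .
\end{equation}
The formula and the expansions of the $\Phi_I$ may be differentiated any number
of times in $x$ and $y$.
\end{theorem}

\begin{proof}
Both sides are continuous in $(a,c,\theta)$ and holomorphic in $(a,c)$. So we may
assume that $a,b>b_0$ and that no $w(I,J)$ is an integer. Write
$u^F=\Psi_\cC v^\cC$ on $\ii\cC$. Since $u^F$ is single valued, Lemma
\ref{lem:wall} gives
\[
v^{\cC_+}=R_\alpha v^{\cC_-}=R'_\alpha v^{\cC_-}.
\]
By \eqref{eq:R} this forces $v^{\cC_+}=v^{\cC_-}$ and
$\Gamma(w(I,J))\,v_J=\Gamma(w(J,I))\,v_I$ for every $\alpha$-pair. Thus $v$ does
not depend on the chamber, and the last relation holds whenever $I\sim J$. The
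numbers $\gamma_I$ satisfy the same relations, so $v$ is a multiple of
$(\gamma_I)$. For positive $y$ and $x\to\infty$ with $\arg x=\pi$, the terms with
$I\ne\emptyset$ are exponentially small. Then \eqref{eq:limit} gives
$v_\emptyset=\gamma_\emptyset$.
\end{proof}

Now assume (A) and (B), and let $\cC$ be the chamber of $y$. All $\gamma_I$ are
non-zero. From here on we use the fundamental matrix
$\Psi=\Psi_\cC\diag(\gamma_I)$ of \eqref{eq:ray}, so that
\[
u^F=\Psi v,\qquad v=\sum_Ie_I .
\]
If the ray in \eqref{eq:borel} is moved to the upper half plane, then $\Psi$
becomes $\Psi S$ near $\arg x=0$ and $\Psi S'$ near $\arg x=\pi$. The constant
matrices $S,S'$ are the \emph{Stokes matrices}. As always when the $y_I$ are
distinct, they are triangular with unit diagonal.

Put $q=e^{-2\pi\ii\theta}$. For each $\alpha_{ij}$-pair $(I,J)$ let
\begin{equation}\label{eq:N}
\begin{split}
N_{ij}e_J&=\bigl(1-e^{-2\pi\ii w(I,J)}\bigr)\,q^{\#\{l\notin I:\ i<l<j\}}\,e_I,\\
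N'_{ij}e_I&=\bigl(1-e^{2\pi\ii w(J,I)}\bigr)\,q^{-\#\{l\in I:\ i<l<j\}}\,e_J,
\end{split}
\end{equation}
and let these operators vanish on the other basis vectors. Their squares are
zero.

\begin{theorem}\label{thm:stokes}
Under (A) and (B), $S=\prod(1+N_{ij})$ and $S'=\prod(1+N'_{ij})$. The factors
stand from left to right in the lexicographic order
$(0,1),\dots,(0,m),(1,2),\dots,(m-1,m)$.
\end{theorem}

\begin{proof}
There is a real path $\xi(t)$ from $y$ to $-y$ which crosses each wall once, in
this order: first $y_0$ overtakes all the other coordinates, then $y_1$ overtakes
$y_2,\dots,y_m$, and so on. For $\delta>0$ the path $\delta y+\ii\xi(t)$ and the
arc $xy$, $\Re x>0$, both lie in the convex set $\cC+\ii\R^m\subset\cX$. By Lemma
\ref{lem:wall}, continuation through $x>0$ gives
$\Psi_{-\cC}=\Psi_\cC\prod R_{\alpha_{ij}}$. By homogeneity of the $h_n$, the
matrix $\Psi_{-\cC}$ is made of the Borel sums along upper rays, up to constant
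factors in the columns. So $S$ is the product of the $R_{\alpha_{ij}}$, written in
the new basis and divided on the right by its diagonal.

The change of basis removes the gamma factors in \eqref{eq:R}. Then $R_\alpha$ is
the product of a unipotent factor, which is $1+N_{ij}$ without the power of $q$,
and a diagonal factor. The latter multiplies $e_K$ by $e^{-2\pi\ii w(K,K')}$ if
$(K,K')$ is an $\alpha$-pair. Move all diagonal factors to the right. This
multiplies the entry $(I,J)$ of the factor $(i,j)$ by $\Delta_I/\Delta_J$, where
$\Delta$ is the product of the earlier diagonal factors.

If $i=0$, an earlier root $\alpha_{0l}$ contributes $q$ to this ratio when
$l\notin I$, and $1$ otherwise. If $i\ge1$, then for each $l<i$ the roots
$\alpha_{ll'}$, $l'>l$, together contribute $1$, because $I$ and $J$ agree up to
$l$ and have equally many elements above $l$. A root $\alpha_{il}$, $i<l<j$,
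contributes $q$ when $l\notin I$, and $1$ otherwise. This proves the formula for
$S$.

For $S'$ take $\delta<0$. The diagonal factor of $R'_\alpha$ multiplies $e_{K'}$ by
$e^{2\pi\ii w(K',K)}$, and the relevant ratio is $\Delta_J/\Delta_I$. The same
count gives $q^{-1}$ for each $l\in I$ with $i<l<j$.
\end{proof}

\section{Minimal order and the Galois group}\label{sec:galois}

For a function $f$ of $x$, let $\ord f$ be the transcendence degree of
$\C(x)(f,f',f'',\dots)$ over $\C(x)$. It is the least $N$ for which $f$ satisfies
a non-trivial polynomial equation $P(x,f,\dots,f^{(N)})=0$. Put
\[
d_\beta=\begin{cases}m,&\beta\text{ even},\\ m(m+1)/2,&\beta\text{ odd},\\
2^m-1,&\beta\notin\Z .\end{cases}
\]

\begin{theorem}\label{thm:order}
Assume (A) and (B), and let $f(x)=x^\mu\,\FF(a;c;xY)$ with $\mu=0$ or $\mu=ma$.
If $a\notin\Z$, then $\ord f=d_\beta+1$. If $a\in\Z$, then $\ord f=d_\beta$,
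unless $\beta$ is even and $c\in\Z$; in that case $\ord f$ is the dimension of the
$\Q$-span of $y_1,\dots,y_m$.
\end{theorem}

We assume (A) and (B) throughout this section. Let $G\subset GL(V)$ be the
differential Galois group over $\C(x)$ of \eqref{eq:ray} with $L+\mu$ in place of
$L$, in the basis $x^\mu\Psi$. Let $\g$ be its Lie algebra. The only singular
points are $\infty$ and the regular singular point $0$. In this situation the
density theorem of Ramis (\cite[Chapter 8]{PS}, \cite{Mitschi}) states that $G$ is
the Zariski closure of the group generated by
\begin{equation}\label{eq:gens}
e^{tD}\ (t\in\C),\qquad M=\diag\bigl(e^{2\pi\ii(\lambda_I+\mu)}\bigr),\qquad S,\qquad S'.
\end{equation}
The functions $E_I\Phi_I$ have distinct exponential rates, so $u\mapsto\sum u_I$ is
injective on the solutions of \eqref{eq:ray}. Hence $f$ and $x^\mu u^F$ have the
same stabilizer in $G$. By the Galois correspondence they generate the same
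differential field, and
\begin{equation}\label{eq:orbit}
\ord f=\dim Gv=\dim\g v .
\end{equation}

\begin{lemma}\label{lem:factors}
The algebra $\g$ contains $D$ and all $N_{ij}$ and $N'_{ij}$.
\end{lemma}

\begin{proof}
Clearly $D\in\g$. Give the matrix unit $e_J\mapsto e_I$ the weight $y_I-y_J$,
regarded as a linear form. By (B), different weights take different values at our
point $y$. These values are the eigenvalues of $\operatorname{ad}D$, so $\g$
contains the weight components of each of its elements.

Suppose that the product $P$ of the factors of $S$ from $(i,j)$ onwards lies in
$G$. It is unipotent, so $\log P\in\g$. At the point where the path $\xi(t)$ meets
$\alpha_{ij}=0$, all later roots are positive. Hence no sum of $\alpha_{ij}$ and
later roots equals $\alpha_{ij}$, except the trivial one. So the component of
$\log P$ of weight $-\alpha_{ij}$ is $N_{ij}$. Thus $N_{ij}\in\g$ and
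$1+N_{ij}\in G$, and we continue with the next factor. The same argument applies
to $S'$.
\end{proof}

Let $V_k$ be the span of the $e_I$ with $|I|=k$. We identify $V$ with the even
part of the exterior algebra on $\epsilon_0,\dots,\epsilon_m$. The vector $e_I$ is
the increasing product of the $\epsilon_i$, $i\in I$, preceded by $\epsilon_0$ if
$|I|$ is odd. Let $\psi_i^*$ and $\psi_i$ be multiplication by and contraction
with $\epsilon_i$. The operators $\psi_i^*\psi_j$, $1\le i,j\le m$, span
$\mathfrak{gl}_m$, which acts on $V_k$ as on $\bigwedge^k\C^m$. We have
$\eta_i=\psi_i^*\psi_i$ and $D=\sum y_i\eta_i$.

\begin{lemma}\label{lem:lower}
If $\beta$ is not an even integer, then $\mathfrak{gl}_m\subset\g$. If
$\beta\notin\Z$, then $\mathfrak{sl}(V_k)\subset\g$ for every $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:N}, for $i\ge1$,
\[
N_{i,i+1}=(1-q)\psi_i^*\psi_{i+1},\qquad N'_{i,i+1}=(1-q^{-1})\psi_{i+1}^*\psi_i .
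\]
If $q\ne1$ these generate $\mathfrak{sl}_m$. Since $\sum y_i\ne0$, adding $D$ gives
$\mathfrak{gl}_m$. For $m\le2$ this also proves the second claim.

Let $m\ge3$ and $\beta\notin\Z$, that is, $q\ne\pm1$. By \eqref{eq:N},
\[
N_{13}=(1-q)\bigl(q-(1+q)\eta_2\bigr)\psi_1^*\psi_3 ,
\]
so $\eta_2\psi_1^*\psi_3\in\g$. Conjugating by signed permutation matrices in
$SL_m$, we get $\eta_l\psi_i^*\psi_j\in\g$ for all distinct $i,j,l\in[m]$. If
$K\subset[m]$ avoids $i,j,l$, then
\[
[\eta_K\psi_i^*\psi_l,\ \psi_l^*\psi_i]=\eta_K(\eta_i-\eta_l),\qquad
[\eta_K(\eta_i-\eta_l),\ \eta_l\psi_i^*\psi_j]=\eta_K\eta_l\psi_i^*\psi_j .
\]
By induction on $|K|$, $\g$ contains $\eta_K\psi_i^*\psi_j$ for every $K$ avoiding
$i$ and $j$. Linear combinations of these give every matrix unit $e_J\mapsto e_I$
with $I\sim J$ and $|I|=|J|$. Such units generate all $\mathfrak{sl}(V_k)$.
\end{proof}

For integer $\beta$ we use two smaller groups. The first is $GL_2^{\otimes m}$,
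acting on $V=(\C^2)^{\otimes m}$. The second is $\C^*\mathrm{Spin}_{2m+2}$ in the
half-spin representation, whose Lie algebra is spanned by the products of two of
the operators $\psi_i,\psi_i^*$, $0\le i\le m$.

\begin{lemma}\label{lem:upper}
If $\beta$ is even, then $G\subset GL_2^{\otimes m}$. If $\beta$ is odd, then
$G\subset\C^*\mathrm{Spin}_{2m+2}$.
\end{lemma}

\begin{proof}
We check the generators \eqref{eq:gens}. Since $\theta k(k-1)\in\Z$, the matrix $M$
has the form $\diag(st^{|I|})$. So $M$ and $e^{tD}$ lie in the torus whose Lie
algebra is spanned by $1,\eta_1,\dots,\eta_m$. Both groups contain this torus.

If $\beta$ is even, then $q=1$, so $N_{ij}=N'_{ij}=0$ for $i\ge1$. Moreover
\begin{equation}\label{eq:even}
N_{0j}=(1-e^{-2\pi\ii a})\sigma_j^-,\qquad N'_{0j}=(1-e^{2\pi\ii b})\sigma_j^+,
\end{equation}
where $\sigma_j^-$ removes $j$ from a subset and $\sigma_j^+$ adds it.

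If $\beta$ is odd, then $q=-1$. For $i\ge1$ we have $N_{ij}=\pm2\psi_i^*\psi_j$ and
$N'_{ij}=2\psi_j^*\psi_i$. For $i=0$ the first factors in \eqref{eq:N} are
$1-(-1)^{|I|}A$ and $1-(-1)^{|I|}B$, where $A=e^{-2\pi\ii a}$ and
$B=e^{2\pi\ii(b-(m-1)\theta)}$. Therefore
\begin{equation}\label{eq:odd}
\begin{aligned}
N_{0j}&=\pm\chi\psi_j,&\quad\chi&=(1+A)\psi_0^*-(1-A)\psi_0,\\
N'_{0j}&=\chi'\psi_j^*,&\chi'&=(1-B)\psi_0^*-(1+B)\psi_0 .
\end{aligned}
\end{equation}
In both cases all $N_{ij},N'_{ij}$ lie in the stated Lie algebra.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
The orbit $Gv$ lies in a cone of dimension $d_\beta+1$. For $\beta\notin\Z$ this
cone is $V$. For even $\beta$ it is the cone of decomposable tensors, which
contains $v$. For odd $\beta$ it is the cone of pure spinors, the closure of the
set of multiples of exponentials of $2$-forms, which is stable under the spin
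group \cite{Chevalley}. Indeed
$v=\exp\sum_{0\le i<j\le m}\epsilon_i\epsilon_j$, because a skew matrix of even size
with all entries $1$ above the diagonal has Pfaffian $1$. If $a\in\Z$, all the
generators \eqref{eq:gens} preserve the coefficient of $e_\emptyset$, which lowers
the bound by one. By \eqref{eq:orbit} this proves the upper bounds.

Let $\beta\notin\Z$. Every component of $v$ is non-zero, so Lemma \ref{lem:lower}
gives $V_1\oplus\dots\oplus V_{m-1}\subset\g v$. The vector $Dv$ adds $V_m$.

Let $\beta$ be odd, and let $v_k$ be the component of $v$ in $V_k$. If $m$ is even,
$v_2$ is non-degenerate and $v_1\ne0$. If $m$ is odd, then
$v_1\wedge v_2^{(m-1)/2}\ne0$. Both statements follow from the Pfaffian evaluation
above. In either case the pairs with this property form one open $GL_m$-orbit in
$V_1\oplus V_2$. So $\dim\mathfrak{gl}_mv\ge m(m+1)/2$.

In these two cases we have found $d_\beta$ independent vectors of $\g v$ without
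$e_\emptyset$ component. If $a\notin\Z$, then $N_{01}v$ has such a component, and
it gives one more.

Let $\beta$ be even. The vectors $v,\eta_1v,\dots,\eta_mv$ are independent, and
$\sigma_j^-v=v-\eta_jv$, $\sigma_j^+v=\eta_jv$. We use \eqref{eq:even}. If
$a\notin\Z$, the $\sigma_j^-v$ and $Dv$ are $m+1$ independent vectors of $\g v$. If
$a\in\Z$ and $b\notin\Z$, the $\sigma_j^+v$ give $m$. If $a,b\in\Z$, then
$M=S=S'=1$. So $G$ is the closure of $\{e^{tD}\}$, a torus whose dimension is that
of the $\Q$-span of the $y_i$, and $v$ has trivial stabilizer.
\end{proof}

\begin{theorem}\label{thm:galois}
Let $m\ge3$, assume (B), and suppose that none of $a-k\theta$, $b-k\theta$,
$0\le k<m$, is an integer. Then
\[
G=\begin{cases}
GL_2^{\otimes m},&\beta\text{ even},\\
\C^*\mathrm{Spin}_{2m+1},&\beta\text{ odd},\ c-(m-1)\theta\in\frac12+\Z,\\
\C^*\mathrm{Spin}_{2m+2},&\beta\text{ odd},\ c-(m-1)\theta\notin\frac12+\Z,\\
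GL_{2^m},&\beta\notin\Z .
\end{cases}
\]
\end{theorem}

\begin{proof}
In each case $D$ supplies the scalars once the semisimple part is found, since
$\tr D\ne0$. For even $\beta$ use \eqref{eq:even} and Lemma \ref{lem:upper}.

Let $\beta$ be odd, and let $W$ be the span of $\psi_j,\psi_j^*$, $j\in[m]$. Here
$A,B\ne\pm1$, so $\chi^2$ and $\chi'^2$ are non-zero scalars. Commutators of the
operators \eqref{eq:odd} give $\psi_i\psi_j$ and $\psi_i^*\psi_j^*$, hence
$\mathfrak{so}(W)$, and then $\chi W$ and $\chi'W$. These generate
$\mathfrak{so}(W+\C\chi+\C\chi')$. The corresponding group, with the scalars,
contains all the generators \eqref{eq:gens}. Finally, $\chi$ and $\chi'$ are
proportional exactly when $A+B=0$, which is the stated condition on $c$.

Let $\beta\notin\Z$. For $m\ge3$ the spaces $\operatorname{Hom}(V_{k+1},V_k)$,
$0\le k<m$, are pairwise non-isomorphic irreducible modules over
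$\bigoplus_k\mathfrak{sl}(V_k)\subset\g$. The element $N_{01}$ has a non-zero
component in each, so they all lie in $\g$. In the same way $N'_{01}$ gives all
$\operatorname{Hom}(V_k,V_{k+1})$. Together they generate $\mathfrak{sl}(V)$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{The distribution of the largest root}

Let $y_1<\dots<y_m$ be the eigenvalues of $\Sigma^{-1}/2$, assumed distinct. For
$|I|=k$ put
\[
c_I=(-1)^{k-1}\exp\Bigl(-\pi\ii\theta\Bigl[\binom k2+\sum_{i\in I}(i-1)\Bigr]\Bigr)
\prod_{l=0}^{k-1}\frac{\Gamma(1+l\theta)}{\Gamma((n-l)\theta)} .
\]

\begin{corollary}\label{cor:tail}
For every $\beta>0$, $n>m-1$ and $x>0$,
\[
\Pr[\ell_1\ge x]=\sum_{I\ne\emptyset}c_I\,\Phi_I(e^{\pi\ii}x,y)
\prod_{i\in I}\Bigl[e^{-xy_i}(xy_i)^{(n-|I|+1)\theta-1}
\prod_{j\notin I}\Bigl|1-\frac{y_i}{y_j}\Bigr|^{-\theta}\Bigr].
\]
\end{corollary}

\begin{proof}
Insert \eqref{eq:connection}, with argument $\pi$, into \eqref{eq:cdf}. In
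\eqref{eq:E} the bases $y_i$, and $y_i-y_j$ for $i>j$, acquire the argument $\pi$,
and the other bases the argument $0$. This gives the terms with $I\ne\emptyset$.
For $b=b_0$ a direct substitution shows that $g_i\prod_jy_j^{-a}=0$. By Lemma
\ref{lem:system} this yields a solution of \eqref{eq:ray} which is $x^{-ma}$ times a
polynomial in $1/x$. By uniqueness in \eqref{eq:rec} it is a multiple of the series
with $J=\emptyset$. Hence $\Phi_\emptyset=1$, and the term $I=\emptyset$ of
\eqref{eq:cdf} equals $1$.
\end{proof}

Since the formula can be differentiated in $y$, it specifies at $x=\infty$ the
whole vector used in the holonomic gradient method. The terms with $|I|\ge2$, and
their derivatives, are $O(x^Ce^{-x(y_1+y_2)})$. As a check, take $m=n=\beta=2$ and
$z_i=xy_i$. Direct integration gives
\[
\Pr[\ell_1\ge x]=e^{-z_1}\Bigl(1+\frac{z_1z_2}{z_2-z_1}\Bigr)
+e^{-z_2}\Bigl(1+\frac{z_1z_2}{z_1-z_2}\Bigr)-e^{-z_1-z_2},
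\]
in agreement with the corollary.

Theorem \ref{thm:order} with $\mu=ma$ gives the following.

\begin{corollary}\label{cor:order}
Assume (B). If $\beta$ is not an even integer, the least order of an algebraic
differential equation for $x\mapsto\Pr[\ell_1<x]$ is $d_\beta$ when $n\beta/2\in\Z$,
and $d_\beta+1$ otherwise. If $\beta$ is even, it is at most $m+1$.
\end{corollary}

Under (B) and for $\beta\notin\Z$, comparison of transcendence degrees gives two
consequences. First, suppose that the distribution function is algebraic in $x$ and
the unknowns of a system of $N$ first order equations $z'=P(x,z)$ with algebraic
$P$. Then $N\ge2^m-1$. Second, suppose that it is algebraic in $x$ and functions
$f_1,\dots,f_s$, for instance a determinant or a Pfaffian with these entries. Then
$\sum\ord f_i\ge2^m-1$.

\subsection{Values at algebraic points}

\begin{corollary}\label{cor:values}
Assume (A) and (B). Let $\beta,a,c$ be rational and let the $y_i$ be algebraic. The
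field generated over $\Q$ by the $2^m$ numbers $\partial_JF(y)$ has transcendence
degree equal to the order in Theorem \ref{thm:order}. In particular these numbers
are algebraically independent if $\beta\notin\Z$ and $a\notin\Z$.
\end{corollary}

\begin{proof}
The Siegel--Shidlovskii theorem \cite{Shidlovskii} concerns $E$-functions which
satisfy a linear first order system over $\overline\Q(x)$. It states that their
values at a non-zero algebraic non-singular point have the same transcendence degree
over $\Q$ as the functions have over $\C(x)$. By Lemma \ref{lem:system} the functions
$(\partial_JF)(xy)$ satisfy such a system, non-singular at $x=1$, and they generate
the same field as $u^F$. They are of exponential type, also for the conjugates of
$y$. It remains to show that the coefficients of the polynomials
$(a)_\kappa C_\kappa/(c)_\kappa$ with $|\kappa|\le k$ have a common denominator
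$e^{O(k)}$.

We have
$C_\kappa=|\kappa|!\,P_\kappa/\prod_{s\in\kappa}(\operatorname{arm}(s)+1+\theta\operatorname{leg}(s))$,
and $P_\kappa$ is a sum over tableaux whose weights are products of ratios of hook
lengths \cite[Chapter VI, \S10]{Macdonald}. All diagrams have at most $m$ rows, so
each row splits into boundedly many segments with constant leg lengths. Let $e$ be a
common denominator of $\theta,a,c$. Then the contribution of one tableau is a
quotient of two products with the same number $O(k)$ of factors. Each product runs
over boundedly many arithmetic progressions of difference $e$, whose terms are
non-zero integers of modulus at most $Ck$.

For a prime $p\nmid e$, a progression of length $l$ has $l/p^j+O(1)$ terms divisible
by $p^j$, and none if $p^j>Ck$. For $p\mid e$ the valuation of each product is
$O(k)$. So a common denominator is
$e^{C'k}\operatorname{lcm}(1,\dots,Ck)^{C'}$ for suitable integers $C,C'$, and this
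grows only exponentially in $k$.
\end{proof}

\section{Discussion of open problems}\label{sec:open}

We have assumed distinct eigenvalues. The system \eqref{eq:ray} has no poles on the
diagonal regions, but the walls there lead to blocks larger than \eqref{eq:one}, and
we have not determined the corresponding Stokes matrices. It would be interesting to
know how the minimal order depends on the multiplicities and on the denominator of
$\beta$.

Theorem \ref{thm:connection} holds on the hyperplanes excluded by (B), for example
for $y=(1,\dots,m)$. Our proof of Theorem \ref{thm:order} does not apply there,
because the factors of the Stokes matrices can no longer be separated by their
weights. We do not know at which of these points the order drops.

Finally, for odd $\beta$ we have shown that an equation of order at most
$m(m+1)/2+1$ exists, but we have not written it down or bounded the size of its
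coefficients. Whether it leads to a fast numerical method for $\beta=3,5,\dots$ is a
separate question.

\end{document}
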